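# A SHORT PROOF OF THE SECOND-ORDER SUBDIFFERENTIAL CHARACTERIZATION OF CONVEXITY FOR PIECEWISE SMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chieu and Yao proved that a piecewise $C^2$ function $\varphi:\mathbb R^n\to\mathbb R$ with finitely many polyhedral pieces is convex exactly when its limiting second-order subdifferential is positive semi-definite at every point of $\operatorname{gph}\partial\varphi$. We give a short proof based on a single maximization over $\operatorname{gph}\partial\varphi$. It uses neither Hessians nor polyhedral geometry, and it applies whenever $\mathbb R^n$ is covered by finitely many closed sets on each of which $\varphi$ agrees with a $C^1$ function on $\mathbb R^n$. A characterization of strong convexity follows for the same class.

*Mathematics Subject Classification*: 26B25, 49J52, 49J53.

*Key words and phrases*: Convexity, Strong convexity, Piecewise smooth function, Limiting second-order subdifferential.

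## 1. INTRODUCTION

Convexity is a global property, and in optimization one would like to recognize it from local data. For a $C^2$ function on $\mathbb R^n$, the test is positive semi-definiteness (PSD) of the Hessian. For a nonsmooth function, a natural substitute for the Hessian is the limiting second-order subdifferential $\partial^2\varphi$ of Mordukhovich [7].

The PSD property of $\partial^2\varphi$ is necessary for convexity; see [11, Theorem 2.1] and [1, Theorem 3.2]. Chieu and Huy [2] showed that it is sufficient for $C^1$ functions, but not for all locally Lipschitz functions. Sufficiency has since been obtained for lower-$C^2$ functions [3], lower-$C^1$ functions [8] and weakly convex functions [9]. Recently, Phat and Rockafellar [10] derived related tests from the variational modulus of convexity.

The function classes of [2, 3, 8, 9] just listed exclude concave kinks, such as that of $-|x|$. For piecewise smooth functions, the absence of these kinks has to be deduced from PSD. Chieu and Yao [4, Theorem 3.3] did this for piecewise $C^2$ functions with polyhedral pieces, completing partial results of [1]. They first obtain convexity on each piece. They then settle the case of two pieces by locating a concave kink and computing $\partial^2\varphi$ along it. Finally, they reduce the general case to two pieces by perturbing segments, counting dimensions, and descending on the number of pieces through a point. We know of no other proof in the literature.

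The aim of this note is to prove their theorem without any of these steps. Suppose that an affine function given by a subgradient of $\varphi$ exceeds $\varphi$ at some point $p$. We maximize the excess, multiplied by a radial weight centered at $p$, over $\operatorname{gph}\partial\varphi$. The first-order condition at the maximizer reads $-cu\in\partial^2\varphi(\bar x,\bar y)(u)$ with $c>0$ and $u\ne0$, so PSD fails. The argument needs only $C^1$ functions on finitely many closed pieces of arbitrary shape.

Some ingredients are familiar. The excess is the negative of the linearization error used in bundle methods, and multiplying by a cut-off before maximizing is a standard device in maximum principles. Estimate (3.2) below is a one-sided form of semismoothness [5], a well-known property of piecewise smooth functions; compare [13, Proposition 3.5]. Our contribution is their use in the sufficiency proof, which we have not found elsewhere.

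Section 2 fixes the notation and proves the known necessary condition. Section 3 proves the characterization of convexity and deduces that of strong convexity.

## 2. PRELIMINARIES

We use the standard constructions of [7, 12]. In a given limiting process, $\alpha\le o(\beta)$ means that for every $\varepsilon>0$ the inequality $\alpha\le\varepsilon\beta$ eventually holds.

Let $\varphi:\mathbb R^n\to\mathbb R$ be continuous. The *Fréchet subdifferential* $\widehat\partial\varphi(x)$ consists of the vectors $y$ such that
$$\varphi(x)+\langle y,x'-x\rangle-\varphi(x')\le o(\|x'-x\|)\quad\text{as }x'\to x.$$
The *limiting subdifferential* $\partial\varphi$ is the mapping whose graph
$$G:=\operatorname{gph}\partial\varphi=\{(x,y):y\in\partial\varphi(x)\}$$
is the closure of the graph of $\widehat\partial\varphi$.

For a closed set $\Omega\subset\mathbb R^m$ and $\xi\in\Omega$, the *Fréchet normal cone* $\widehat N(\xi;\Omega)$ consists of the vectors $\eta$ such that $\langle\eta,\xi'-\xi\rangle\le o(\|\xi'-\xi\|)$ as $\xi'\to\xi$ in $\Omega$. The *limiting normal cone* $N(\xi;\Omega)$ consists of all limits of vectors $\eta_j\in\widehat N(\xi_j;\Omega)$ with $\xi_j\to\xi$ in $\Omega$. For continuous functions and closed sets, these definitions agree with those by $\varepsilon$-subgradients used in [4, 7].

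The *limiting* and the *combined second-order subdifferentials* of $\varphi$ at $(x,y)\in G$ are, respectively,
$$\partial^2\varphi(x,y)(u)=\{z:(z,-u)\in N((x,y);G)\},$$
$$\breve\partial^2\varphi(x,y)(u)=\{z:(z,-u)\in \widehat N((x,y);G)\}.$$
The second set is contained in the first. A mapping $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is *PSD* if $\langle z,u\rangle\ge0$ whenever $u\in\mathbb R^n$ and $z\in T(u)$.

The next result is a special case of [11, Theorem 2.1]. For completeness we include a proof, which uses Minty's parametrization [6] of a monotone graph.

**Theorem 2.1.** *If $\varphi:\mathbb R^n\to\mathbb R$ is convex, then $\partial^2\varphi(x,y)$ is PSD for every $(x,y)\in G$.*

*Proof.* Here $\partial\varphi$ is the subdifferential of convex analysis [12, Proposition 8.12], so it is monotone. Since the inequality $\langle z,u\rangle\ge0$ is preserved under limits, it suffices to prove it for $(z,-u)\in\widehat N((x,y);G)$.

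Put $v=z-u$. For $t>0$, let $x+a$ minimize the coercive function $\varphi(\cdot)+\frac12\|\cdot-(x+y+tv)\|^2$, and put $b=tv-a$. Optimality gives $(x+a,y+b)\in G$, and monotonicity gives $\langle a,b\rangle\ge0$. Hence
$$\|a-b\|\le\|(a,b)\|\le\|a+b\|=t\|v\|.$$
Therefore, as $t\downarrow0$,
$$
\begin{aligned}
t\|v\|\big(\|z-u\|-\|z+u\|\big)&\le\langle z-u,a+b\rangle+\langle z+u,a-b\rangle\\
&=2\big(\langle z,a\rangle-\langle u,b\rangle\big)\le o(t).
\end{aligned}
$$
This forces $\|z-u\|\le\|z+u\|$, that is, $\langle z,u\rangle\ge0$. ∎

## 3. CHARACTERIZATION OF CONVEXITY

We call $\varphi:\mathbb R^n\to\mathbb R$ *piecewise $C^1$* if there are closed sets $P_1,\dots,P_k$ covering $\mathbb R^n$ and $C^1$ functions $\varphi_1,\dots,\varphi_k:\mathbb R^n\to\mathbb R$ such that $\varphi=\varphi_i$ on $P_i$ for each $i$. Such a function is continuous. The *piecewise $C^2$* functions of [4] are the special case in which the $\varphi_i$ are $C^2$ and the $P_i$ are convex polyhedra with pairwise disjoint interiors.

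We begin with two elementary first-order facts.

**Lemma 3.1.** *Let $\varphi$ be piecewise $C^1$. For every $(x,y)\in G$ and $d\in\mathbb R^n$, there is an index $i$ such that*
$$x\in P_i\quad\text{and}\quad\langle y,d\rangle\le\langle\nabla\varphi_i(x),d\rangle.\tag{3.1}$$

*Proof.* Fix $d$. The pairs $(x,y)$ satisfying (3.1) for some $i$ form a closed set, so we may assume that $y\in\widehat\partial\varphi(x)$. Some $P_i$ contains $x+d/j$ for infinitely many $j\in\mathbb N$, and hence contains $x$. Along these $j$,
$$\langle y,d\rangle\le\lim j\,[\varphi(x+d/j)-\varphi(x)]=\langle\nabla\varphi_i(x),d\rangle.\qquad∎$$

**Lemma 3.2.** *Let $\varphi$ be piecewise $C^1$.*

(a) *The set $G\cap(K\times\mathbb R^n)$ is compact for every compact $K\subset\mathbb R^n$, and $\partial\varphi(x)\ne\emptyset$ for every $x$.*

(b) *For every $(\bar x,\bar y)\in G$,*
$$\varphi(\bar x)-\varphi(x)-\langle y,\bar x-x\rangle\le o(\|x-\bar x\|)\quad\text{as }(x,y)\to(\bar x,\bar y)\text{ in }G.\tag{3.2}$$

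*Proof.* (a) Taking $d=y$ in (3.1) gives $\|y\|\le\max_i\|\nabla\varphi_i(x)\|$ on the closed set $G$, which proves compactness. The boundaries of the $P_i$ are nowhere dense, and $\varphi$ is differentiable off their union. Thus $\partial\varphi$ is nonempty on a dense set, and by compactness everywhere.

(b) If $x$ is close enough to $\bar x$, every $P_i$ containing $x$ also contains $\bar x$. By (3.1) with $d=x-\bar x$, the left side of (3.2) is then at most
$$\max_{1\le i\le k}\big[\varphi_i(\bar x)-\varphi_i(x)-\langle\nabla\varphi_i(x),\bar x-x\rangle\big].$$
This is $o(\|x-\bar x\|)$ because each $\varphi_i$ is $C^1$. ∎

We can now prove the main result. For piecewise $C^2$ functions, the equivalence of (i) and (ii) is the theorem of Chieu and Yao.

**Theorem 3.3.** *For a piecewise $C^1$ function $\varphi:\mathbb R^n\to\mathbb R$, the following are equivalent:*

(i) *$\varphi$ is convex;*

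(ii) *$\partial^2\varphi(x,y)$ is PSD for every $(x,y)\in\operatorname{gph}\partial\varphi$;*

(iii) *$\breve\partial^2\varphi(x,y)$ is PSD for every $(x,y)\in\operatorname{gph}\partial\varphi$.*

*Proof.* Theorem 2.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Assume (iii). We claim that, for every $p\in\mathbb R^n$,
$$E(x,y):=\varphi(x)+\langle y,p-x\rangle-\varphi(p)\le0\quad\text{for all }(x,y)\in G.\tag{3.3}$$
Since $\partial\varphi$ has nonempty values, the claim shows that $\varphi$ is the supremum of the affine functions $\varphi(x)+\langle y,\cdot-x\rangle$ with $(x,y)\in G$. This gives (i).

Suppose that (3.3) fails for some $p$ at a point $(x_0,y_0)\in G$. Choose $r>\|x_0-p\|$ and put
$$w(x)=r^2-\|x-p\|^2.$$
By Lemma 3.2(a), the product $w(x)E(x,y)$ attains a maximum $M>0$ on $\{(x,y)\in G:\|x-p\|\le r\}$, say at $(\bar x,\bar y)$. Then $w(\bar x)>0$. Also $u:=\bar x-p\ne0$, because $E$ vanishes when $x=p$.

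For $(x,y)\in G$ tending to $(\bar x,\bar y)$, maximality gives
$$E(x,y)-E(\bar x,\bar y)\le\frac M{w(x)}-\frac M{w(\bar x)}=c\langle u,x-\bar x\rangle+o(\|x-\bar x\|),\tag{3.4}$$
where $c=2M/w(\bar x)^2>0$. The left sides of (3.2) and (3.4) add up to exactly $\langle y-\bar y,p-\bar x\rangle=-\langle u,y-\bar y\rangle$. Adding the two inequalities therefore yields
$$\langle-cu,x-\bar x\rangle+\langle-u,y-\bar y\rangle\le o(\|x-\bar x\|).$$
Thus $(-cu,-u)\in\widehat N((\bar x,\bar y);G)$, that is, $-cu\in\breve\partial^2\varphi(\bar x,\bar y)(u)$. Since $\langle-cu,u\rangle<0$, this contradicts (iii). ∎

**Remark.** The proof uses only the continuity of $\varphi$ and the conclusions of Lemma 3.2. These also hold for every locally Lipschitz $\varphi:\mathbb R^n\to\mathbb R$ with $\partial\varphi=\widehat\partial\varphi$. Indeed, the limiting subdifferential of a locally Lipschitz function is nonempty-valued and locally bounded [12, Theorem 9.13], which gives (a). For (b), write the left side of (3.2) as
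$$\big[\varphi(\bar x)+\langle\bar y,x-\bar x\rangle-\varphi(x)\big]+\langle y-\bar y,x-\bar x\rangle$$
and use $\bar y\in\widehat\partial\varphi(\bar x)$. Lower-$C^1$ functions on $\mathbb R^n$ belong to this class [12, Theorem 10.31], so the same argument also covers the lower-$C^2$ and lower-$C^1$ cases on $\mathbb R^n$ mentioned in the Introduction.

We turn to strong convexity. With the normalization of [4], $\varphi:\mathbb R^n\to\mathbb R$ is *strongly convex with constant $\rho>0$* if
$$\varphi((1-t)x+tx')\le(1-t)\varphi(x)+t\varphi(x')-\rho t(1-t)\|x-x'\|^2$$
for all $x,x'\in\mathbb R^n$ and $t\in(0,1)$. Expanding the squares shows that this is equivalent to convexity of $\varphi-\rho\|\cdot\|^2$. The following statement extends [4, Theorem 3.4] and is obtained by the same quadratic shift.

**Theorem 3.4.** *A piecewise $C^1$ function $\varphi:\mathbb R^n\to\mathbb R$ is strongly convex with constant $\rho>0$ if and only if*
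$$\langle z,u\rangle\ge2\rho\|u\|^2\quad\text{for all }(x,y)\in\operatorname{gph}\partial\varphi,\ u\in\mathbb R^n,\ z\in\partial^2\varphi(x,y)(u).\tag{3.5}$$

*Proof.* The function $\psi=\varphi-\rho\|\cdot\|^2$ is piecewise $C^1$. By the definitions, $\operatorname{gph}\partial\psi$ is the image of $\operatorname{gph}\partial\varphi$ under the linear isomorphism $(x,y)\mapsto(x,y-2\rho x)$. The identity
$$\langle z,a\rangle-\langle u,b\rangle=\langle z-2\rho u,a\rangle-\langle u,b-2\rho a\rangle$$
shows that the Fréchet normals to the two graphs, and hence the limiting normals, correspond under $(z,-u)\mapsto(z-2\rho u,-u)$. Consequently,
$$\partial^2\psi(x,y-2\rho x)(u)=\partial^2\varphi(x,y)(u)-2\rho u.$$
So (3.5) says that $\partial^2\psi$ is PSD at every point of $\operatorname{gph}\partial\psi$. By Theorem 3.3, this is equivalent to convexity of $\psi$. ∎

## REFERENCES

1. N. H. Chieu, T. D. Chuong, J.-C. Yao and N. D. Yen, Characterizing convexity of a function by its Fréchet and limiting second-order subdifferentials, *Set-Valued Var. Anal.* **19** (2011), 75-96.
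2. N. H. Chieu and N. Q. Huy, Second-order subdifferentials and convexity of real-valued functions, *Nonlinear Anal.* **74** (2011), 154-160.
3. N. H. Chieu, G. M. Lee, B. S. Mordukhovich and T. T. A. Nghia, Coderivative characterizations of maximal monotonicity for set-valued mappings, arXiv:1501.00307, 2015.
4. N. H. Chieu and J.-C. Yao, Characterization of convexity for a piecewise $C^2$ function by the limiting second-order subdifferential, *Taiwanese J. Math.* **15** (2011), 31-42.
5. R. Mifflin, Semismooth and semiconvex functions in constrained optimization, *SIAM J. Control Optim.* **15** (1977), 959-972.
6. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341-346.
7. B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, Vol. I: Basic Theory, Springer, Berlin, 2006.
8. M. T. Nadi and J. Zafarani, Second-order characterization of convex mappings in Banach spaces and its applications, *J. Global Optim.* (2023).
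9. V. T. Phat, New characterizations of nonsmooth convex functions via generalized derivatives, arXiv:2603.24951, 2026.
10. V. T. Phat and R. T. Rockafellar, Convexity characterizations of functions and sets via variational modulus of convexity, arXiv:2611.39392, 2026.
11. R. A. Poliquin and R. T. Rockafellar, Tilt stability of a local minimum, *SIAM J. Optim.* **8** (1998), 287-299.
12. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
13. C. Traoré, Piecewise smooth functions and conservative fields: calculus for nonsmooth nonconvex optimization beyond stratification, arXiv:2607.13973, 2026.
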